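# FedQuart: Quarter-Power Fisher Weighting for Model Merging in One-Shot Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher-weighted merging builds a global model in one round by trusting each client most on the parameters to which its predictions are most sensitive. The recent FedFiOT method first raises the Fisher entries to a power $\rho$, which it selects by a validation sweep. We ask whether there is a right exponent.

We show that $\rho=1/4$ is singled out in two ways. First, it is the only Fisher weighting that merges rescaled copies of a ReLU network without changing their function. It does so for two clients at any depth, and for any number of clients with one hidden layer. Second, its matrix form, FedQuart, cancels the leading bias of one-shot merging in every regular, well-specified regression network. With $n$ examples per client, FedQuart matches training on the pooled data for $K=o(n^3)$ clients, whereas previous guarantees for such uploads require $K=o(n)$. We prove that the range $o(n^3)$ is optimal among all servers. In general, neither diagonal uploads nor any fixed matrix function of the Fisher can improve on $o(n)$.

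## 1 Introduction

One-shot federated learning (FL) asks a server to build a global model from a single upload per client (Guha et al., 2019). No later round can repair the merge, so any systematic error of the aggregation rule stays in the final model. Fisher merging weights each client's parameters by their Fisher information (Matena and Raffel, 2022; Jhunjhunwala et al., 2024). FedFiOT (Nguyen et al., 2026) uses the same weights to align neurons.

FedFiOT also *tempers* the weights, replacing each diagonal Fisher entry $F$ by $F^\rho+\lambda$. The value $\rho=0$ gives plain averaging, and the Laplace approximation prescribes $\rho=1$. Nguyen et al. introduce $\rho$ to compress the range of the entries and select it from $\{0.2,\dots,0.7\}$. Their stationarity bound is smallest for uniform weights, so it does not explain why an intermediate exponent should help.

A first test of an exponent comes from *symmetry*. Alignment removes neuron permutations, but a ReLU neuron can also be rescaled without changing the network's function. If all clients hold the same function at different scales, the merge should return that function.

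A second test comes from *statistics*. A model fitted to $n$ examples has a bias of order $1/n$, which averaging does not reduce. Once $K$ is of order $n$, this bias is as large as the error of pooled training.

Both tests turn on the fact that a client's Fisher depends on its parameters. For intuition, take a scalar model $f(w)$ with Fisher $f'(w)^2$, and let the clients be spread around $w$ with small variance $v$. Averaging their functions corresponds to shifting $w$ by $vf''/(2f')$. Weighting their parameters by $F^\rho$ shifts $w$ by $2\rho vf''/f'$. The shifts agree when $\rho=1/4$.

We turn this observation into the following contributions:

- We propose FedQuart, a tuning-free aggregation rule. With diagonal uploads it uses the exponent $1/4$. With full Fisher uploads it combines a determinant weight with damping by the mean Fisher (Section 3).
- We prove that the quarter power is the only Fisher weighting that respects ReLU rescaling. Where no fixed exponent is exact, it is minimax optimal (Section 4.1).
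- We compute the bias of every smooth Fisher weighting and show that FedQuart matches pooled training in regression for $K=o(n^3)$ (Section 4.2).
- We prove matching limits: $n$ clients for fixed weightings, $n$ for arbitrary servers with diagonal uploads, and $n^3$ for arbitrary servers with full uploads (Section 4.3).

## 2 Related Works

### 2.1 One-Shot Distributed Estimation

Plain averaging matches the pooled estimator when $K=o(n)$ (Zhang et al., 2013; Rosenblatt and Nadler, 2016). The closest work to ours is Gu and Chen (2022). They obtain the same range for averaging with estimated inverse covariances, and reach $K=o(n^2)$ when clients also compute a bias correction on split data. Huang and Huo (2015) reduce the bias term of the mean squared error to $O(n^{-4})$ with a second round of gradients and Hessians. FedQuart attains this order of squared bias in one round.

Liu and Ihler (2014) remove the second-order bias, for a fixed number of clients, by averaging in KL divergence. For a conditional model this requires the input distribution. Other messages can support more clients, including estimates debiased on the client and the encodings of Sharifnassab et al. (2019). Our results concern the uploads of Fisher merging: a trained model and its Fisher.

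### 2.2 Symmetry and Geometry in Model Merging

Rescaling invariance (Neyshabur et al., 2015) is usually handled by normalizing or aligning scales before averaging (Pittorino et al., 2022; Deng et al., 2026). Geometric methods instead approximate a Fréchet mean (da Silva et al., 2026; Wang et al., 2026). We show that the Fisher weights can compensate for scale by themselves. For two clients, the proof uses the classical fact that the Lehmer mean of order $1/2$ is the geometric mean.

### 2.3 Bias Reduction by Reweighting

The $1/n$ bias of likelihood and least-squares estimators is due to Cox and Snell (1968) and Box (1971). Firth (1993) removes it by modifying the score equation. Dereziński and Mahoney (2019) use determinant weights to remove the bias of averaged inverse Hessians. Grafström et al. (2026) modify scalar inverse-variance weights that are correlated with the estimates. To our knowledge, neither the exponent $1/4$ nor its matrix form has been identified for model merging.

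## 3 Proposed Algorithm: FedQuart

We first describe the uploads and the class of weighted merges, and then define the two forms of FedQuart.

### 3.1 Federated Model-Merging Setup

Each of $K$ clients holds $n$ examples, and $N=nK$. The network is $f(x,W)$, with parameters $W\in\mathbb R^d$ and Jacobian $J=\partial f/\partial W$. The loss is
$$\ell(W;x,y)=\psi(f(x,W))-y\cdot f(x,W).$$
In *regression*, $\psi(z)=\|z\|^2/2$, which corresponds to standard Gaussian noise. In *classification*, $\psi(z)=\log\sum_ie^{z_i}$ and $y$ is one-hot.

Client $k$ uploads its parameters $W_k$ and a Fisher matrix $F_k$, or only its diagonal. Here $F_k$ is the local average, at $W_k$, of either
$$\varphi=J^\top(\nabla^2\psi)J\quad\text{(model Fisher)}\qquad\text{or}\qquad\varphi=\nabla\ell\,\nabla\ell^\top\quad\text{(empirical Fisher)}.$$
All our results hold for both choices.

A *weighting* is a smooth map $A$ from positive definite matrices to invertible matrices. Once the neurons are aligned, it defines the merge
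$$W_A=\Big(\sum_kA(F_k)\Big)^{-1}\sum_kA(F_k)W_k.\tag{1}$$
FedAvg uses $A(M)=I$, and full Fisher merging uses $A(M)=M$. FedFiOT uses $A(M)=\operatorname{diag}(M_{cc}^\rho+\lambda)$.

### 3.2 Quarter-Power Aggregation

**Diagonal uploads.** The server aligns neurons as in FedFiOT and aggregates with $\rho=1/4$ and $\lambda=0$.

**Full uploads.** After alignment, the server sets
$$\tau_k=(\det F_k)^{-1/4},\qquad\bar F=\frac{\sum_k\tau_kF_k}{\sum_k\tau_k},$$
and minimizes $\sum_k\tau_k(W-W_k)^\top(F_k+\bar F)(W-W_k)$. The solution is
$$W_{\rm Q}=\frac12\,\frac{\sum_k\tau_kW_k}{\sum_k\tau_k}+\frac12\Big(\sum_k\tau_kF_k\Big)^{-1}\sum_k\tau_kF_kW_k.\tag{2}$$
Thus the damping term $\lambda I$ is replaced by the mean Fisher. For $d=1$, the weight of client $k$ is proportional to $F_k^{1/4}\cosh(\frac12\log(F_k/\bar F))$. This is the quarter power up to second-order terms.

## 4 Theoretical Analysis

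We first give exact results for ReLU networks of any width. We then analyze the statistical error of smooth networks and prove that our guarantee is optimal. All proofs are in Appendix A.

### 4.1 Exactness under Rescaling

Consider a fully connected ReLU network with $L$ layers. Assume that the neurons are in a common order and that the diagonal Fisher entries are positive.

A *rescaling* $s$ assigns a number $s_i>0$ to each hidden neuron. It assigns $1$ to the inputs, the outputs and the constant unit that carries the biases. The network $s\cdot W$ multiplies the weight from unit $j$ to unit $i$ by $s_i/s_j$, and computes the same function as $W$. We call the clients *copies* of $W$ if $W_k=s_k\cdot W$ and their Fishers are computed on the same data.

**Theorem 1 (Quarter-Power Law).** *Consider diagonal merging with weights $[F_k]_{cc}^\rho$.*

**(a)** *Let $L=2$ or $K=2$, and let $\rho=1/4$. Then the merge of copies of $W$ computes the same function as $W$.*

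*More generally, take arbitrary clients $W_k$ and put $\kappa_c=\max_k[F_k]_{cc}/\min_k[F_k]_{cc}$. For all rescalings $s_k$, the merge of the $s_k\cdot W_k$ is a rescaling of a network with weights $\beta_c\bar w_c$. Here $\bar w_c$ is a convex combination of the $W_{k,c}$, and $\kappa_c^{-1/4}\le\beta_c\le\kappa_c^{1/4}$.*

**(b)** *Let $G:(0,\infty)\to(0,\infty)$ be any function. Suppose that the weights $G([F_k]_{cc})$ preserve the function for every pair of copies of every one-neuron network. Then $G(t)$ is a constant multiple of $t^{1/4}$.*

**(c)** *If $K,L\ge3$, no fixed exponent preserves the function for all copies. However, fix an input–output path and rescalings $s=(s_k)$. Let $e^{\Delta_\rho(s)}$ be the factor by which merging these copies multiplies the product of the weights on the path. Then $\rho=1/4$ minimizes*
$$\max\{|\Delta_\rho(s)|,\ |\Delta_\rho(1/s)|\}.$$

**(d)** *For all $K$ and $L$, there are coordinatewise exponents $\rho_c\in(0,1/2)$, computable from the uploaded Fishers, that preserve the function for all copies.*

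The bound in (a) does not depend on the rescalings, so approximate copies merge well however different their scales are. Part (b) shows that both of FedFiOT's hyperparameters are determined: exactness requires $\rho=1/4$ and $\lambda=0$.

### 4.2 Lossless One-Shot Merging

We now let $n\to\infty$ with the model fixed and $K$ at most polynomial in $n$.

**Assumption 1 (Regular Model).** The examples are i.i.d., and $y$ given $x$ follows the model at $W^\star$. Each $f(x,\cdot)$ is smooth, with derivatives of every order bounded on bounded sets uniformly in $x$. Clients minimize their empirical loss over a compact set $\mathcal W$ that is invariant under neuron permutations and contains $W^\star$ in its interior. The population loss is minimized on $\mathcal W$ only at the permuted copies of $W^\star$. The population Fisher $F(W)=\mathbb E[J^\top(\nabla^2\psi)J]$ is positive definite at $W^\star$.

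**Proposition 1 (Alignment).** *For a fully connected network satisfying Assumption 1, run FedFiOT's alignment from one client's model, with any fixed $\rho\in[0,1]$ and $\lambda\ge0$. With probability tending to one, it brings all clients near the same copy of $W^\star$.*

FedAvg, Fisher merging, FedFiOT and FedQuart commute with a common permutation. We therefore express all uploads in the neuron order of $W^\star$.

Let $W_{\rm pool}$ minimize the loss on all $N$ examples. We call a merge $\widehat W$ *lossless* if
$$\sqrt N\,(\widehat W-W_{\rm pool})\to0\quad\text{in probability}.$$
This is the usual notion of efficiency for regular estimators (van der Vaart, 1998, Chapter 8).

Write $F=F(W^\star)$, $V=F^{-1}$ and $D_c=\partial_cF(W^\star)$. The skewness of the likelihood enters through
$$S_{abc}=\mathbb E\,\nabla^3\psi[\partial_af,\partial_bf,\partial_cf],\qquad\chi_a=\sum_{b,c}V_{bc}S_{abc},$$
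evaluated at $W^\star$. In regression, $\chi=0$. For a symmetric matrix $E$, define
$$\omega_A(E)=A(F)^{-1}\frac{d}{dt}A(F+tE)\Big|_{t=0},\qquad\omega^\circ(E)=\tfrac12VE-\tfrac14\operatorname{tr}(VE)\,I.$$

**Theorem 2 (Bias of Fisher-Weighted Merging).** *Under Assumption 1, every weighting $A$ satisfies*
$$W_A-W_{\rm pool}=\frac{B(A)}n+O_P\Big(\frac1{n^2}+\frac1{n\sqrt K}\Big),\tag{3}$$
*where*
$$B(A)=\sum_{c=1}^d\big[\omega_A(D_c)-\omega^\circ(D_c)\big]Ve_c-\tfrac14V\chi.\tag{4}$$
*If $B(A)\ne0$, the merge is lossless if and only if $K=o(n)$.*

In regression, the bias depends on the network only through the Fisher and its first derivatives. The clients evaluate their Fishers at different parameters, so the uploads already carry those derivatives. A rule cancels the bias if its weights respond to a change in the Fisher according to $\omega^\circ$.

**Corollary 1 (Lossless Merging).** *Let Assumption 1 hold.*

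**(a)** *In regression, $W_{\rm Q}-W_{\rm pool}=O_P(n^{-2}+n^{-1}K^{-1/2})$. Hence FedQuart is lossless for $K=o(n^3)$.*

**(b)** *In regression with $f(x,W)=\sum_ch_c(W_c)u_c(x)$ and arbitrarily correlated features $u_c$, undamped diagonal merging has*
$$B_c=\big(2\rho-\tfrac12\big)\,V_{cc}\,\frac{h_c''(W_c^\star)}{h_c'(W_c^\star)}.$$
*So $\rho=1/4$ is lossless for $K=o(n^3)$. If some $h_c''(W_c^\star)\neq0$, every other exponent requires $K=o(n)$.*

**(c)** *In classification, FedQuart has bias coefficient $-V\chi/4$, which contains no second derivatives of the network. If the logits are linear in $W$, then (2) with $\tau_k\equiv1$ is lossless for $K=o(n^3)$.*

**(d)** *In regression, let the clients form a fixed number of known groups of comparable sizes. Each group has its own input distribution and satisfies Assumption 1 with the same $W^\star$. Apply (2) within each group, and combine the results by Fisher merging with the groups' summed Fishers. This merge is lossless for $K=o(n^3)$.*

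Part (b) covers diagonal networks and uses FedFiOT's own uploads. In (c), dropping the determinant corresponds to the scalar exponent $1/2$. Part (d) separates two sources of variation in the Fisher. Differences between input distributions receive the exponent $1$, and differences caused by estimation noise receive the exponent $1/4$.

### 4.3 Optimality

FedQuart is not of the form (1), because its damping depends on the other clients. This dependence is necessary.

**Theorem 3 (Limit of Fixed Weightings).** *For $d=1$, a weighting has $B(A)=0$ in every regression model satisfying Assumption 1 if and only if $A(M)$ is a constant multiple of $M^{1/4}$. For $d\ge2$, no weighting has this property.*

*Moreover, replace the mixing weight $1/2$ and the determinant exponent $1/4$ in (2) by arbitrary constants. For $d\ge2$, only the stated values cancel the bias in all these models.*

In particular, no matrix power $F_k^\rho+\lambda I$ improves on $K=o(n)$ in general.

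Finally, we consider arbitrary servers. A *server* is any randomized function of the uploads. It may depend on $f$, $n$ and $K$, but it holds no data and does not know the input distribution.

**Theorem 4 (Limit of Arbitrary Servers).** *Let $q=4$ for full Fisher uploads and $q=2$ for diagonal uploads. There is a regression model with inputs in $[-1,1]$ that has the following property. Let $\mathbb P_x$ be the law of the data when every input equals $x$. Then Assumption 1 holds for each $x$. If $x_n\in(0,1]$ satisfies $Kx_n^2\asymp n^{q-1}$, there is a $\delta>0$ such that every server obeys*
$$\liminf_{n\to\infty}\ \max_{x=\pm x_n}\ \mathbb P_x\big(\sqrt N\,\|\widehat W-W_{\rm pool}\|\ge\delta\big)\ge\delta.$$

When $K\asymp n^{q-1}$, we can take $x_n=1$, so two fixed input distributions defeat every server. For larger $K$, no server is lossless uniformly in $x$. The thresholds are therefore $n$ clients for diagonal uploads and $n^3$ for full uploads, and FedQuart attains the latter.

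## 5 Numerical Example

We give two examples that can be checked by hand.

For Theorem 1, take the network $a\operatorname{ReLU}(wx)$ with clients $(w,a)=(1,4)$ and $(4,1)$. Both compute $4\operatorname{ReLU}(x)$. At $x=1$, their diagonal model Fishers are $(16,1)$ and $(1,16)$.

For Theorem 2, take the regression model $f(W)=W^2$ near $W^\star=1$. Corollary 1(b) gives $B=(4\rho-1)/8$.

| $\rho$ | Merged $w=a$ | Merged slope (target $4$) | Bias coefficient for $f=W^2$ |
|---|---|---|---|
| $0$ | $5/2$ | $6.25$ | $-1/8$ |
| $\mathbf{1/4}$ | $\mathbf 2$ | $\mathbf 4$ | $\mathbf 0$ |
| $1/2$ | $8/5$ | $2.56$ | $1/8$ |
| $1$ | $20/17$ | $1.38$ | $3/8$ |

## 6 Conclusion

The tempering exponent in Fisher-weighted merging has a distinguished value, $1/4$. It compensates for ReLU rescaling, and its matrix form extends lossless one-shot regression from $o(n)$ clients to the optimal $o(n^3)$.

Our statistical results assume a fixed, smooth, well-specified model with nonsingular Fisher and exact local minimization. We have not run experiments. It remains open to treat growing dimension and Kronecker-factored uploads, and to find the threshold for classification with nonlinear logits.

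# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

For the weight $c$ from unit $j$ to unit $i$, put $r_{k,c}=s_{k,i}/s_{k,j}$. Rescaling preserves the function, so it divides $\partial_cf$ by $r_{k,c}$. It therefore divides either diagonal Fisher entry by $r_{k,c}^2$. The merge of copies of $W$ thus has weights $W_cM_\rho(r_c)$, where
$$M_\rho(r)=\frac{\sum_kr_k^{1-2\rho}}{\sum_kr_k^{-2\rho}},\qquad M_\rho(1/r)=\frac1{M_{1/2-\rho}(r)}.\tag{5}$$
The function $t\mapsto\log\sum_kr_k^t$ is strictly convex unless all $r_k$ are equal. Hence $M_\rho(r)$ is strictly decreasing in $\rho$, except in that case, where it is constant.

**(a)** Define $\bar s_i=M_{1/4}((s_{k,i})_k)$. We claim that $M_{1/4}(r_c)=\bar s_i/\bar s_j$.

- If $L=2$, every weight has an endpoint with scale $1$, and the claim follows from (5).
- If $K=2$, then $M_{1/4}(r_1,r_2)=\sqrt{r_1r_2}$, which is multiplicative.

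For arbitrary clients, fix $c$ and write $r_k=r_{k,c}$. Let $v_k=[F_k]_{cc}^{1/4}$, computed before rescaling. The merged weight is
$$\frac{\sum_kv_kr_k^{1/2}W_{k,c}}{\sum_kv_kr_k^{-1/2}}
=M_{1/4}(r)\cdot\underbrace{\frac{\sum_kv_kr_k^{1/2}\big/\sum_kr_k^{1/2}}{\sum_kv_kr_k^{-1/2}\big/\sum_kr_k^{-1/2}}}_{\beta_c}\cdot\underbrace{\frac{\sum_kv_kr_k^{1/2}W_{k,c}}{\sum_kv_kr_k^{1/2}}}_{\bar w_c}.$$
The first factor is the rescaling $\bar s$. The factor $\beta_c$ is a ratio of two averages of the $v_k$, which gives its bounds. For copies, $\beta_c=1$ and $\bar w_c=W_c$.

**(b)** Take $a\operatorname{ReLU}(wx)$ in regression, with distinct $a,w>0$, input $1$ and residual $1$. Both Fishers have diagonal $(a^2,w^2)$. The clients $(w,a)$ and $(a,w)$ are copies, and both merged coordinates equal
$$\frac{G(a^2)w+G(w^2)a}{G(a^2)+G(w^2)}.$$
The function is preserved only if this number is $\sqrt{wa}$. Rearranging and dividing by $\sqrt w-\sqrt a$ gives $G(a^2)/\sqrt a=G(w^2)/\sqrt w$. So $G(t)/t^{1/4}$ is constant.

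**(c)** We have $\Delta_\rho(s)=\sum_{c\in\text{path}}\log M_\rho(r_c)$. By (5), $\Delta_\rho(1/s)=-\Delta_{1/2-\rho}(s)$. By monotonicity, $\Delta_{1/4}(s)$ lies between $\Delta_\rho(s)$ and $\Delta_{1/2-\rho}(s)$. This proves the minimax claim.

If $\rho\ne1/4$ and some $r_c$ on the path varies with $k$, then $\Delta_{1/4}(s)$ lies strictly between these values. Such a $\rho$ therefore changes the function of a bias-free network of width one with positive weights.

For $\rho=1/4$, multiply the first three weights of one client by $t,t,t^{-2}$. By (5), the path product changes by the factor $m(t)^2/m(t^2)$, where
$$m(t)=\frac{t^{1/2}+K-1}{t^{-1/2}+K-1}.$$
As $t\to\infty$, this factor tends to $1/(K-1)\ne1$.

**(d)** Put $z_k=[F_k]_{cc}^{-1/2}$. The values $M_0(z)$ and $M_{1/2}(z)$ are the arithmetic and harmonic means of $z$. So there is a $\rho_c\in(0,1/2)$ for which $M_{\rho_c}(z)$ is the geometric mean. For copies, $z$ is proportional to $r_c$. The merge is then $\bar s\cdot W$, where $\bar s_i$ is the geometric mean of the $s_{k,i}$. ∎

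### A.2 Proof of Theorem 2

We write each upload as a smooth function of a sample mean, in the manner of Bhattacharya and Ghosh (1978).

**Step 1: smooth representation.** Regard $\xi=(\ell(\cdot;x,y),\varphi(\cdot;x,y))$ as a random element of the Sobolev space $H^m$ on a ball containing $\mathcal W$, with $m>7+d/2$. This Hilbert space embeds in $C^7$, and $\|\xi\|\le C(1+\|y\|^2)$ has all moments. Let $\zeta_k$ be the average of $\xi-\mathbb E\xi$ over client $k$'s data. The Marcinkiewicz–Zygmund inequality in Hilbert space gives
$$\mathbb E\|\zeta_k\|^p=O(n^{-p/2})\quad\text{for every }p\ge2.\tag{6}$$

Suppose $\|\zeta_k\|\le\epsilon$, for a small fixed $\epsilon$. Uniform closeness of the losses places every empirical minimizer near a copy of $W^\star$. Near $W^\star$ the empirical loss is strongly convex, so $W_k$ is its unique critical point there. By the implicit function theorem, $(W_k,F_k)$ is a $C^4$ function of $\zeta_k$. Its derivatives are bounded after shrinking $\epsilon$.

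When $\|\zeta_k\|>\epsilon$, replace the upload by $(W^\star,F)$. By (6) and the polynomial bound on $K$, no replacement occurs with probability $1-o(1)$.

Any smooth function of the upload now equals its cubic Taylor polynomial in $\zeta_k$ plus $O(\|\zeta_k\|^4)$. This also holds when $\|\zeta_k\|>\epsilon$, where every term is $O(\|\zeta_k\|^4)$. Since $\zeta_k$ is a centered i.i.d. average, the linear term has mean zero and the cubic term has mean $O(n^{-2})$. The remainder has mean $O(n^{-2})$ by (6). It remains to compute the quadratic term.

**Step 2: Taylor coefficients.** Let $g$ and $H$ be the gradient and Hessian of $\ell$ at $W^\star$, and let $T=\mathbb E\nabla^3\ell$ there. Bars denote local averages. Expanding the critical-point equation gives the linear and quadratic parts of $\delta_k=W_k-W^\star$:
$$\delta^{(1)}=-V\bar g,\qquad\delta^{(2)}=-V\Big((\bar H-F)\delta^{(1)}+\tfrac12T[\delta^{(1)},\delta^{(1)}]\Big).$$
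The linear part of $F_k-F$ is
$$F^{(1)}=\bar\varphi(W^\star)-F+\sum_c\mathbb E[\partial_c\varphi]\,\delta^{(1)}_c.$$

Write $f_a=\partial_af$, $f_{ab}=\partial_a\partial_bf$ and $\varepsilon=y-\nabla\psi(f)$. Given $x$, the residual $\varepsilon$ has mean zero, covariance $\nabla^2\psi$ and third moment $\nabla^3\psi$. We have
$$g_a=-\varepsilon\cdot f_a,\qquad H_{ab}=f_a^\top(\nabla^2\psi)f_b-\varepsilon\cdot f_{ab}.$$
Put $\Gamma_{ab,c}=\mathbb E[f_{ab}^\top(\nabla^2\psi)f_c]$. Direct calculation gives
$$\mathbb E[gg^\top]=F,\qquad\mathbb E[H_{ab}g_c]=\Gamma_{ab,c},\qquad\mathbb E[g_ag_bg_c]=-S_{abc},$$
$$T_{abc}=\Gamma_{ab,c}+\Gamma_{ac,b}+\Gamma_{bc,a}+S_{abc},\qquad(D_c)_{ab}=\Gamma_{ac,b}+\Gamma_{bc,a}+S_{abc}.\tag{7}$$

Define $\gamma_a=\sum_{b,c}V_{bc}\Gamma_{bc,a}$ and $\gamma'_a=\sum_{b,c}V_{bc}\Gamma_{ab,c}$. Since $\operatorname{Cov}(\delta^{(1)})=V/n$, we obtain the classical bias formula
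$$n\,\mathbb E\delta^{(2)}=V\big(\gamma'-\tfrac12(2\gamma'+\gamma+\chi)\big)=-\tfrac12V(\gamma+\chi).\tag{8}$$

Next, both Fishers satisfy
$$n\,\mathbb E\big[F^{(1)}\delta^{(1)}_e\big]=\sum_cD_cV_{ce}.\tag{9}$$
For the model Fisher, $\varphi(W^\star)$ depends only on $x$ and is uncorrelated with $g$, while $\mathbb E\partial_c\varphi=D_c$. For the empirical Fisher, $\bar\varphi_{ab}(W^\star)$ contributes $\sum_cS_{abc}V_{ce}$, while $\mathbb E\partial_c\varphi_{ab}=\Gamma_{ac,b}+\Gamma_{bc,a}$. These terms sum to (9) by (7).

The quadratic part of $A(F_k)\delta_k$ is $A(F)\big(\delta^{(2)}+\omega_A(F^{(1)})\delta^{(1)}\big)$. By (8) and (9), its mean is $A(F)B/n$, where
$$B=-\tfrac12V(\gamma+\chi)+\sum_c\omega_A(D_c)Ve_c.\tag{10}$$
By (7), $\sum_cD_cVe_c=\gamma'+\gamma+\chi$ and $\operatorname{tr}(VD_a)=2\gamma'_a+\chi_a$. Therefore
$$\sum_c\omega^\circ(D_c)Ve_c=\tfrac12V(\gamma'+\gamma+\chi)-\tfrac14V(2\gamma'+\chi)=\tfrac12V\gamma+\tfrac14V\chi.$$
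Hence (10) equals (4).

**Step 3: averaging over clients.** Let $Z=K^{-1}\sum_k\delta_k^{(1)}=O_P(N^{-1/2})$ and $\eta_n=n^{-2}+n^{-1}K^{-1/2}$. The vectors $A(F_k)\delta_k-A(F)\delta^{(1)}_k$ are i.i.d. and $O(\|\zeta_k\|^2)$, so their variance is $O(n^{-2})$. Together with Steps 1 and 2, this gives
$$\frac1K\sum_kA(F_k)\delta_k=A(F)\Big(Z+\frac Bn\Big)+O_P(\eta_n).$$
Similarly,
$$\frac1K\sum_kA(F_k)=A(F)+O_P\big(n^{-1}+N^{-1/2}\big).$$
Since $(n^{-1}+N^{-1/2})^2=O(\eta_n)$, we conclude that
$$W_A-W^\star=Z+B/n+O_P(\eta_n).\tag{11}$$

Step 1 applied to all $N$ examples gives $W_{\rm pool}-W^\star=Z+O_P(N^{-1})$. This proves (3).

If $K=o(n)$, every term of (3) is $o_P(N^{-1/2})$. If $K\ge cn$ along a subsequence and $B\ne0$, then $B/n$ dominates the remainder and $\sqrt N\|B\|/n\ge\sqrt c\,\|B\|$. ∎

### A.3 Proof of Proposition 1

Fix a small $\epsilon>0$. By Step 1 above, with probability $1-o(1)$ every upload is entrywise within $\epsilon$ of a permuted copy of $(W^\star,F)$. All tempered diagonal weights then lie in a fixed interval $[c,C]$ with $c>0$.

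Two neurons in a hidden layer of $W^\star$ cannot have the same incoming weights and bias. Otherwise their outgoing weights would give equal rows of $F$.

We proceed by induction over layers. Suppose that the earlier layers are matched correctly and that the reference layer is within $\epsilon$ of the reference client's copy of $W^\star$. Correct matches cost $O(\epsilon^2)$, and incorrect matches cost at least a constant. So the assignment is correct. Aggregation takes coordinatewise convex combinations, so the reference stays within $\epsilon$.

FedFiOT finally compares this result with the identity-aligned merge $W$. Fix a small radius $r$, and take $\epsilon\ll r$.

- If $W$ is farther than $r$ from every copy of $W^\star$, each client contributes at least $cr^2/4$ to the objective. This exceeds its $O(\epsilon^2)$ contribution in the aligned merge.
- If $W$ is within $r$ of a copy, permute all clients to that copy. This strictly lowers the contribution of each client that moves. By permutation symmetry, the resulting objective is still at least that of the aligned merge.

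So the identity alignment is kept only when it is already correct. ∎

### A.4 Proof of Corollary 1

**(a)** The merge (2) is the average of the merges for $A_0(M)=(\det M)^{-1/4}I$ and $A_1(M)=(\det M)^{-1/4}M$. These weightings have
$$\omega_{A_0}(E)=-\tfrac14\operatorname{tr}(VE)I,\qquad\omega_{A_1}(E)=VE-\tfrac14\operatorname{tr}(VE)I,$$
whose average is $\omega^\circ$. By (4), the bias coefficient of (2) is $-V\chi/4$, which vanishes in regression. Finally, $\sqrt N\eta_n=(K/n^3)^{1/2}+n^{-1/2}$.

**(b)** Put $\theta_c=h_c''(W_c^\star)/h_c'(W_c^\star)$, which is defined because $F\succ0$. Then $f_{ab}=\mathbf 1_{a=b}\theta_af_a$. It follows that $(V\gamma)_c=V_{cc}\theta_c$ and $(D_a)_{cc}=2\cdot\mathbf 1_{a=c}\theta_cF_{cc}$. Substitute these and $\omega_A(E)=\operatorname{diag}(\rho E_{cc}/F_{cc})$ into (10).

**(c)** The first claim was shown in (a). For linear logits, $\gamma=\gamma'=0$. With $\tau_k\equiv1$, the average of the two maps $\omega_A$ is $E\mapsto VE/2$. So (10) gives $-\frac12V\chi+\frac12V\chi=0$.

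**(d)** Let group $j$ have $K_j$ clients, population Fisher $F^{[j]}$ and average gradient $\bar g_j$ at $W^\star$. By (11) and (a), its merge is $W^\star-(F^{[j]})^{-1}\bar g_j+o_P(N^{-1/2})$. Its summed Fisher is $K_j(F^{[j]}+o_P(1))$. The final merge is therefore
$$W^\star-\Big(\sum_jK_jF^{[j]}\Big)^{-1}\sum_jK_j\bar g_j+o_P(N^{-1/2}).$$
Linearizing the pooled critical-point equation gives the same expression for $W_{\rm pool}$. ∎

### A.5 Proof of Theorem 3

We first show that every $F\succ0$ and every family of symmetric matrices $D_c$ arises from a regression model. Set
$$\Gamma_{ab,c}=\tfrac12\big((D_a)_{bc}+(D_b)_{ac}-(D_c)_{ab}\big),$$
$$f(W)=F^{1/2}W+\tfrac12F^{-1/2}\sum_{a,b,c}\Gamma_{ab,c}W_aW_be_c.$$
Take $W^\star=0$ and let $\mathcal W$ be a small ball. Assumption 1 holds, and (7) recovers the prescribed $D_c$.

Choosing $D_c=t_cE$ in (4) gives $B=[\omega_A(E)-\omega^\circ(E)]Vt$. So the bias vanishes in all regression models if and only if $\omega_A=\omega^\circ$ at every $F$. For $C(M)=(\det M)^{1/4}A(M)$, this condition reads
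$$\mathrm dC_M[E]=\tfrac12C(M)M^{-1}E.$$
For $d=1$, its solutions are $C\propto M^{1/2}$, that is, $A\propto M^{1/4}$.

For $d\ge2$, differentiate in a direction $E'$ at $M=I$:
$$\mathrm d^2C_I[E,E']=\tfrac14C(I)E'E-\tfrac12C(I)E'E=-\tfrac14C(I)E'E.$$
Second derivatives are symmetric and $C(I)$ is invertible. So all symmetric matrices would commute, which is false.

Finally, with mixing weight $\alpha$ and determinant exponent $\beta$, cancellation at $F=I$ requires
$$\alpha E-\beta\operatorname{tr}(E)I=\tfrac12E-\tfrac14\operatorname{tr}(E)I$$
for all symmetric $E$. A nonzero traceless $E$ gives $\alpha=1/2$, and then $\beta=1/4$. ∎

### A.6 Proof of Theorem 4

We use Le Cam's two-point method. The density in Step 1 is a special case of the least-squares density studied by Pázman (1984). All constants are uniform in $x\in[-1,1]$.

Write $\mathbf u(\alpha)=(\cos\alpha,\sin\alpha)$, and consider the following models with outputs in $\mathbb R^2$:
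$$\begin{aligned}
q=4,\ d=1:&\quad f(x,W)=\int_0^W\mathbf u(t+xt^2)\,dt,&&\Phi_x(W)=\partial_Wf\cdot f,\\
q=2,\ d=2:&\quad f(x,W)=\int_0^{W_1}\mathbf u(xt)\,dt+(0,W_2),&&\Phi_x(W)=f(x,W).
\end{aligned}$$
Let $W^\star=0$, and let $\mathcal W$ be the closed ball of a small radius $r$. Assumption 1 holds, and the labels are standard Gaussian. The map $\Phi_x$ is $C^1$-close to the identity on $\mathcal W$. Moreover,
$$\partial_x\Phi_x(W)=Q(W)+O(\|W\|^{q+1}),\tag{12}$$
where $Q(W)=-\frac5{12}W^4$ in the first model and $Q(W)=(0,W_1^2/2)$ in the second. The first formula follows from
$$\partial_x\Phi_x(W)=-\int_0^W(W^2-t^2)\sin\big(W-t+x(W^2-t^2)\big)\,dt.$$

**Step 1: the law of a local model.** Let $\mathcal N_n$ denote the centered Gaussian density with covariance $I/n$. We claim that, up to total variation $O(e^{-cn})$, the model $W_k$ has density
$$p_x(W)=\mathcal N_n(\Phi_x(W))\det\nabla\Phi_x(W),\qquad W\in\mathcal W.\tag{13}$$
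The client minimizes $\|\bar y_k-f(x,W)\|^2$, and $\|\bar y_k\|\le r/2$ except with probability $O(e^{-cn})$. In the second model, this event gives $\Phi_x(W_k)=\bar y_k$, which proves (13).

In the first model, on the same event, the objective is strictly convex on $[-r,r]$ and its derivative changes sign. So there is a unique representation $\bar y_k=f(W)+z\nu(W)$ with $W\in\mathcal W$, where $\nu$ is the unit normal, and $W=W_k$.

Write $f''=\varkappa\nu$. The change of variables has Jacobian $1-\varkappa z$, and
$$\|\bar y_k\|^2=\Phi_x(W)^2+(z+f\cdot\nu)^2.$$
The density of $(W,z)$ is therefore $\mathcal N_n(\Phi_x)\,\mathcal N_n(z+f\cdot\nu)\,(1-\varkappa z)$. Extending this expression to all of $\mathcal W\times\mathbb R$ adds absolute mass $O(e^{-cn})$. Integrating over $z$ gives
$$\mathcal N_n(\Phi_x)(1+\varkappa f\cdot\nu)=\mathcal N_n(\Phi_x)\,\Phi_x',$$
which is (13).

**Step 2: the Fisher upload does not reveal the sign of $x$.** Every $\partial_cf$ is a unit vector, so the uploaded entries of the model Fisher all equal $1$.

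At an interior minimizer, the uploaded entries of the empirical Fisher are $\partial_cf^\top\widehat\Sigma\,\partial_cf$, where $\widehat\Sigma$ is the sample covariance of the labels. This matrix is independent of $\bar y_k$, and its law is orthogonally invariant. For $d=1$, the conditional law of the entry is therefore fixed. For $d=2$, the conditional law of the two entries depends only on $|\partial_1f\cdot\partial_2f|=|\sin(xW_1)|$.

In every case, the Fisher upload is generated from $W_k$ by the same kernel under $x$ and $-x$, up to total variation $O(e^{-cn})$. It suffices to consider randomized servers that see only the local models.

**Step 3: the two laws overlap.** By (12) and smoothness,
$$\partial_x\log p_x(W)=O\big(n\|W\|^{q+1}+\|W\|^{q-1}\big).$$
Also $p_x(W)\le Cn^{d/2}e^{-n\|W\|^2/8}$. Hence $\int(\partial_x\sqrt{p_x})^2=O(n^{1-q})$. Integrating from $-x_n$ to $x_n$ and applying Cauchy–Schwarz gives
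$$\int\big(\sqrt{p_{x_n}}-\sqrt{p_{-x_n}}\big)^2=O(x_n^2n^{1-q})=O(1/K).$$
Each density has mass $1-O(e^{-cn})$, and $K\to\infty$ at most polynomially. So the Hellinger affinity of the $K$-fold products is bounded below. Consequently, the two laws of the $K$ local models have total variation distance at most $1-c_0$, for some $c_0>0$ and all large $n$.

**Step 4: the two laws require different outputs.** Define
$$U_x=\frac{\sqrt N}K\sum_k\Phi_x(W_k).$$
Let $\tilde y_k$ be the first $d$ coordinates of $\bar y_k$. Under $\mathbb P_x$, both $W_k$ and $\Phi_x(W_k)$ equal $\tilde y_k+O(\|\bar y_k\|^2)$. The difference $\Phi_x(W_k)-\tilde y_k$ thus has variance $O(n^{-2})$, and its mean is $O(e^{-cn})$ by (13). Likewise, $W_{\rm pool}=K^{-1}\sum_k\tilde y_k+O_P(N^{-1})$. Therefore
$$U_x-\sqrt N\,W_{\rm pool}\to0\quad\text{in }\mathbb P_x\text{-probability, uniformly in }x.\tag{14}$$

Let $Z_0$ be standard Gaussian in $\mathbb R^d$. The moments of $\sqrt nW_k$ converge to those of $Z_0$. By (12) and Chebyshev's inequality, under $\mathbb P_{x_n}$,
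$$U_{x_n}-U_{-x_n}=2\Big(\frac{Kx_n^2}{n^{q-1}}\Big)^{1/2}\big(\mathbb EQ(Z_0)+o_P(1)\big).$$
Here $\|\mathbb EQ(Z_0)\|$ is $5/4$ in the first model and $1/2$ in the second. So, for some $\delta>0$, we have $\|U_{x_n}-U_{-x_n}\|\ge4\delta$ with probability $1-o(1)$.

On that event, at least one of the events
$$\mathcal E_\pm=\big\{\|\sqrt N\,\widehat W-U_{\pm x_n}\|\ge2\delta\big\}$$
occurs. Both depend only on the local models and the server's randomness. Step 3 therefore gives
$$\mathbb P_{x_n}(\mathcal E_+)+\mathbb P_{-x_n}(\mathcal E_-)\ge c_0-o(1).$$
By (14), under one of the two laws, $\sqrt N\|\widehat W-W_{\rm pool}\|\ge\delta$ has probability at least $c_0/2-o(1)$. Decreasing $\delta$ to at most $c_0/2$ completes the proof. ∎
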